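# Solving sufficient linear complementarity problems with O(L) matrix factorizations

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a corrector-predictor interior-point method for sufficient horizontal linear complementarity problems with a strictly feasible starting point. It reduces the complementarity gap by a factor $e^{-L}$ in $O(L)$ iterations, each with two matrix factorizations. This bound depends neither on the dimension $n$ nor on the handicap $\kappa$. If the starting point lies in a fixed wide neighborhood of the central path, the method uses $O((1+\kappa)^{7/2}\sqrt n\,L)$ backsolves in all, and $O((1+\kappa)^3n)$ further arithmetic operations per backsolve. A variant uses $O((1+\kappa)L)$ factorizations and $O((1+\kappa)^{5/2}\sqrt n\,L)$ backsolves. For bounded handicap, the factor $\sqrt n$ thus disappears from the classical number of factorizations, while the number of backsolves keeps its classical order. The handicap is not an input, and the gap converges superlinearly whether or not there is a strictly complementary solution.

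**Keywords** Linear complementarity · Sufficient matrices · Interior-point · Reuse of factorizations

## 1 Introduction

The predictor-corrector method of Mizuno, Todd and Ye [17] solves linear programs in $O(\sqrt nL)$ iterations. Miao [16] carried it over to linear complementarity problems (LCPs) in the class $P_*(\kappa)$ of Kojima et al. [11], where it takes $O((1+\kappa)\sqrt nL)$ iterations. By a theorem of Väliaho [21], the union of these classes is the class of sufficient problems of Cottle et al. [3]. The least admissible $\kappa$ is known as the handicap.

Gurtuna, Petra, Potra, Shevchenko and Vancea [8] obtained the same bound with algorithms that do not use $\kappa$. They also employed the higher order predictors of Stoer, Wechs and Mizuno [20] to get superlinear convergence on degenerate problems. Recent progress has concerned the handicap. E.-Nagy and Végh [5] reduce it by rescaling. Ma, Végh and Vladu [15] halve the gap in $O(\min\{(1+\kappa)\sqrt n,\;n^{9/8}\sqrt{1+\kappa}\})$ Newton steps.

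The paper [8] ends by recommending higher order methods. A backsolve is much cheaper than a factorization, and in its experiments the number of factorizations drops as more backsolves are spent on each. Similar reasoning underlies the multiple correctors of Gondzio [7]. However, the order of the complexity bound in [8] is the same for every number of backsolves. This leaves open how many factorizations can provably be replaced by backsolves.

The classical tool for this purpose is the partial updating of Karmarkar [10], applied to monotone LCPs in [12]. It replaces the factorizations by $O(nL)$ rank-one updates. Each update costs a solve, so the number of solves grows from $\sqrt nL$ to $nL$. For dense linear programs, updating has been combined with fast matrix multiplication [2]. The preprint [22] on that subject also uses a fact that is important here: across a long step, the componentwise ratios of the variables have $\ell_1$ norm $O(n)$. Other ways of reusing factorizations in linear and convex quadratic programming are studied in [1, 13]. All of these works concern monotone problems.

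We show that for every sufficient LCP with a strictly feasible starting point, one factorization is enough to reduce the gap by an absolute constant factor, using a number of backsolves that grows with the dimension only like $\sqrt n$ for a fixed handicap and neighborhood. For starting points in a fixed neighborhood of the central path, the bounds compare as follows.

| Method | Factorizations | Backsolves |
|---|---|---|
| [8], feasible start, fixed order | $O((1+\kappa)\sqrt nL)$ | $O((1+\kappa)\sqrt nL)$ |
| Algorithm 2, $\chi=0$ | $O((1+\kappa)L)$ | $O((1+\kappa)^{5/2}\sqrt nL)$ |
| Algorithm 2, $\chi=1$ | $O(L)$ | $O((1+\kappa)^{7/2}\sqrt nL)$ |

For fixed $\kappa$, the remaining work is $O(n)$ operations per backsolve. The number of backsolves depends on $\kappa$ more strongly than in [8, 15], so the gain is for problems whose dimension is large compared with their handicap. We know of no earlier bound of this kind for the class of sufficient LCPs.

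The main difficulty is that the gap of a nonmonotone problem is not convex on the feasible set. Our substitute for convexity is Lemma 2. It provides a single direction along which the gap decreases uniformly at all strictly feasible points whose complementarity products are $\ell_1$-close to the current ones. The algorithm does not know this direction, but an inertial iteration can compete with it. The constraints of that iteration are enforced by a scalar rule which changes a weight only after a fixed amount of a potential has been spent. This keeps the number of rank-one corrections of order $\sqrt n$.

Several ingredients have precedents. The inertial iteration is a leapfrog form of the heavy ball method [18]. Comparing the increments of a nonconvex iteration with a fixed direction is the idea of the online-to-nonconvex conversion in [4]. Until its first change of weight, our scalar rule is a relaxed Douglas–Rachford step [14]. Charging low-rank corrections to a potential was suggested by the work of Karmarkar, O'Carroll and Sidford on matrix games [9]. The predictor and the proof of superlinear convergence follow [8, 20].

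**Conventions** We use the notation of [8]. Products, quotients, square roots, absolute values and inequalities of vectors are componentwise, $e$ is the vector of ones, and $X=\operatorname{diag}(x)$. We write $z=\lceil x,s\rfloor$ and $w=\lceil u,v\rfloor$ for concatenated vectors, and $\mu(z)=x^Ts/n$. The norm $\|\cdot\|$ is Euclidean, and $y^\pm=\max\{\pm y,0\}$. Operations are counted in exact real arithmetic with square roots.

## 2 The sufficient horizontal linear complementarity problem and its weighted centers

Let $Q,R\in\mathbb R^{n\times n}$ and $b\in\mathbb R^n$. The horizontal linear complementarity problem (HLCP) is

$$xs=0,\qquad Qx+Rs=b,\qquad x,s\ge0 .$$

Let $\Phi$ be the null space of $[Q\;R]$. The problem is $P_*(\kappa)$ if

$$\sum_i(u_iv_i)^-\le(1+4\kappa)\sum_i(u_iv_i)^+\qquad\text{for all }\lceil u,v\rfloor\in\Phi, \tag{1}$$

and it is sufficient if (1) holds for some $\kappa\ge0$. The strictly feasible set and the wide neighborhoods of the central path are

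$$\mathcal F^0=\{z>0: Qx+Rs=b\},\qquad \mathcal D(\alpha)=\{z\in\mathcal F^0: xs\ge\alpha\mu(z)e\}.$$

We fix $0<\alpha\le1/4$. Every point of $\mathcal F^0$ belongs to $\mathcal D(\alpha)$ for some such $\alpha$.

The next theorem collects known facts. See [11, 19] and, for the horizontal form, [8, Sect. 2 and Lemma 2].

**Theorem 1** *Let HLCP be sufficient and $\mathcal F^0\neq\emptyset$.*

1. *The matrix $[Q\;R]$ has rank $n$. For every $z>0$, the map $\lceil u,v\rfloor\mapsto su+xv$ is a bijection from $\Phi$ to $\mathbb R^n$.*
2. *HLCP has a solution. For every vector $p>0$ there is a unique point $Z(p)\in\mathcal F^0$ with $xs=p$.*
3. *The map $(\rho,p)\mapsto Z(\rho^2p)$ extends analytically to a neighborhood of $[0,1]\times\mathbb R^n_{++}$.*

We denote the gap and its bilinear form by

$$q(z)=x^Ts,\qquad B(z,z')=x^Ts'+s^Tx'=\nabla q(z)^Tz' .$$

They satisfy

$$q(z-z')=q(z)+q(z')-B(z,z'),\qquad |q(w)|\le\tfrac12\|w\|^2 . \tag{2}$$

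We will also use the following elementary fact. If $p\ge0$, $\delta\ge0$ and $p'\ge(1-\delta)p$, then

$$\|p'-p\|_1=e^T(p'-p)+2e^T(p-p')^+\le e^T(p'-p)+2\delta\,e^Tp. \tag{3}$$

The first lemma bounds the curvature of $q$ along a chord by the products at its endpoints.

**Lemma 1** *If HLCP is $P_*(\kappa)$ and $z,z'\in\mathcal F^0$, then*

$$-4\kappa\big\|\sqrt{xs}-\sqrt{x's'}\big\|^2\le q(z-z')\le\big\|\sqrt{xs}-\sqrt{x's'}\big\|^2\le\|xs-x's'\|_1 .$$

*Proof* Let $\lceil u,v\rfloor=z-z'\in\Phi$. Since $xs'+x's\ge2\sqrt{xs\,x's'}$, we have $uv\le(\sqrt{xs}-\sqrt{x's'})^2$. By (1),

$$-4\kappa\sum_i(u_iv_i)^+\le u^Tv\le\sum_i(u_iv_i)^+.$$

This proves the first two inequalities. The last one holds componentwise. □

**Lemma 2** *Let HLCP be $P_*(\kappa)$, let $z\in\mathcal D(\alpha)$, and let $0<h\le1/(32(1+\kappa))$. Put*

$$p=xs,\qquad g=q(z),\qquad \tau=\alpha g/n, \tag{4}$$

$$\sqrt{p^\sharp}=(1-h)\sqrt p+h\sqrt\tau\,e,\qquad z^\sharp=Z(p^\sharp),\qquad w^\sharp=z^\sharp-z .$$

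*Then*

$$p^\sharp\le p,\qquad\big\|\sqrt{p^\sharp}-\sqrt p\big\|\le h\sqrt g,\qquad su^\sharp+xv^\sharp\ge-2h\big(p-\sqrt{\tau p}\big). \tag{5}$$

*Moreover,*

$$B(z',w^\sharp)\le-\tfrac12hg\quad\text{for every }z'\in\mathcal F^0\text{ with }\|x's'-p\|_1\le h^2g. \tag{6}$$

*Proof* The first two relations in (5) follow from $0\le\sqrt p-\sqrt\tau e\le\sqrt p$. The third follows from $sx^\sharp+xs^\sharp\ge2\sqrt{pp^\sharp}$.

Since $e^T\sqrt{\tau p}\le\sqrt{n\tau g}=\sqrt\alpha\,g\le g/2$, we have

$$q(z^\sharp)=g-2h\,e^T\big(p-\sqrt{\tau p}\big)+h^2\big\|\sqrt p-\sqrt\tau e\big\|^2\le g-hg+h^2g .$$

For $z'$ as in (6), we have $\|\sqrt{x's'}-\sqrt p\|\le h\sqrt g$, and hence $\|\sqrt{x's'}-\sqrt{p^\sharp}\|\le2h\sqrt g$. By (2) and Lemma 1,

$$B(z',w^\sharp)=q(z^\sharp)-g-q(z'-z^\sharp)+q(z'-z)\le-hg+(2+16\kappa)h^2g\le-\tfrac12hg.\qquad\square$$

The hypothesis in (6) involves only the products $x's'$. It does not require $z'$ to be close to $z$ in the local norm. The vector $w^\sharp$ appears only in the analysis.

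## 3 A corrector that uses a single factorization

The corrector starts at a *base point* $\hat z\in\mathcal D(\alpha)$ and consists of a sequence of *passes*. All of them use the Cholesky factorization of the same $n\times n$ matrix

$$\hat M=4QD^{-2}Q^T+4RD^2R^T-QR^T-RQ^T,\qquad D=\hat X^{-1/2}\hat S^{1/2}. \tag{7}$$

A *backsolve* in the corrector means one solve with this factorization, together with one multiplication by $[Q\;R]$ and one by its transpose.

We work in the scaled variables $Dx/\sqrt{\hat\tau}$ and $D^{-1}s/\sqrt{\hat\tau}$, where $\hat\tau=\alpha\mu(\hat z)$, and we keep the same names for them. The scaling divides all products by $\hat\tau$, so it preserves (1) and $\mathcal D(\alpha)$. After scaling, $\Phi$ is the null space of $E=[QD^{-1}\;\;RD]$, and

$$\hat x=\hat s\ge e,\qquad q(\hat z)=G:=n/\alpha . \tag{8}$$

The corrector has a fixed parameter $\chi\in\{0,1\}$ and a trial parameter $h\in\{2^{-5},2^{-6},\dots\}$. These determine

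$$\beta=h^{-\chi},\quad\eta=\frac{h^2}{32},\quad\omega=\frac{\eta}{256\beta},\quad T=\Big\lceil2^{13}\beta\sqrt{G/h}\,\Big\rceil,\quad\lambda=\frac h{32T},\quad K=\frac\omega\lambda . \tag{9}$$

Note that $\beta\ge1$, $\beta h\le1$ and $\lambda Th=\eta$.

**The constraints of a pass.** Suppose that a pass starts at $z\in\mathcal D(\alpha)$, and let $p,g,\tau$ be as in (4). Define the vectors

$$r=\sqrt{x^2+s^2},\qquad m_2=\sqrt{1-p/r^2},$$

$$m_3=\sqrt{4-\lambda-m_2^2-s^2/r^2},\qquad m_4=\sqrt{4-\lambda-m_2^2-x^2/r^2}.$$

They satisfy $0\le m_2\le e$ and $e\le m_3,m_4\le2e$. The pass tries to keep the average of its directions $w$ in the polyhedron $c(w)\ge0$, where

$$c(w)=c(0)+Aw=\begin{pmatrix}\big(su+xv+2h(p-\sqrt{\tau p})\big)/r\\ m_2(x+u+s+v)\\ m_3(x+u)\\ m_4(s+v)\end{pmatrix}\in\mathbb R^{4n}. \tag{10}$$

The second block is redundant as a constraint. It and the factors $m_2,m_3,m_4$ are chosen so that

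$$\lambda I+A^TA=H:=\begin{pmatrix}4I&I\\ I&4I\end{pmatrix} \tag{11}$$

for every $z$ and $h$. This identity is what allows different passes to share a factorization.

**The scalar rule.** Each of the $4n$ constraints has its own copy of the following rule. The state is $(d,y,\pi,a)$, initially $(1,0,0,0)$. In one step the rule receives a real number $c$ and forms

$$\delta=\frac cd-y^+-\pi,\qquad\sigma=\frac1d\Big(|y|+2\pi-\frac cd\Big). \tag{12}$$

A weight $\theta\in(0,1]$ is *admissible* if $(y+\theta\delta)^2+a+\theta\delta^2\le K^2/16$. Given such a weight, the rule sets

$$y\leftarrow y+\theta\delta,\qquad\pi\leftarrow(1-\theta)\pi,\qquad a\leftarrow a+\theta\delta^2 . \tag{13}$$

If now $y^2+a=K^2/16$, it also performs a *reset*:

$$(d,y,\pi,a)\leftarrow\left(d\sqrt{\frac{K-\pi+y}{K-\pi-y}},\;\;0,\;\;K-\sqrt{(K-\pi)^2-y^2},\;\;0\right). \tag{14}$$

Lemma 3 below shows that (14) is well defined. Before every step we have $y^2+a<K^2/16$. Hence the admissible weights form a nonempty interval, whose right endpoint is found from a quadratic equation.

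**The pass.** A pass has $T$ *stages*, indexed by the subscript $t$. Stage $t$ has a fixed vector $f_t\in\mathbb R^{2n}$. Its direction $w_t$ is a convex combination of solutions of the linear least squares problems

$$\min_{w\in\Phi}\;f_t^Tw+\frac\lambda2\|w-w_{t-1}\|^2+\frac12\sum_{j=1}^{4n}\Big(\frac{c_j(w)}{d_j}-|y_j|-2\pi_j\Big)^2 . \tag{15}$$

**Algorithm 1** (One Pass)

Given $\hat z$ satisfying (8), the parameters (9), and $z\in\mathcal D(\alpha)$:

1. Set $z_0\leftarrow(1-\omega)z+\omega\hat z$ and $w_0\leftarrow0$. Initialize the $4n$ copies of the scalar rule.
2. For $t=1,\dots,T$:
   - Set $f_t\leftarrow\nabla q\big(z_{t-1}+\frac\lambda2w_{t-1}\big)$, $w_t\leftarrow0$ and $\vartheta\leftarrow1$.
   - While $\vartheta>0$, perform a *minor step*:
     - Compute the solution $w$ of (15), and give $c_j(w)$ to the $j$th copy.
     - Let $\theta$ be the largest weight in $(0,\vartheta]$ that is admissible for all copies.
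     - Update all copies by (13), and by (14) where it applies.
     - Set $w_t\leftarrow w_t+\theta w$ and $\vartheta\leftarrow\vartheta-\theta$.
     - If the total number of resets in this pass exceeds $T$, stop and report failure.
   - Set $z_t\leftarrow z_{t-1}+\lambda w_t$.
3. If $q(z_T)\le(1-\eta/4)q(z)$, return $z_T$. Otherwise report failure.

**Proposition 1** *If $[Q\;R]$ has rank $n$, then $\hat M$ is positive definite. Once $\hat M$ has been factored, Algorithm 1 needs at most $5T+2$ backsolves, and $O(T^2)$ other operations per backsolve.*

*Proof* We have $\hat M=15EH^{-1}E^T$, which is positive definite. The minimizer of $\frac12w^THw-f^Tw$ over $\Phi$ is $Pf$, where

$$P=H^{-1}-15H^{-1}E^T\hat M^{-1}EH^{-1}.$$

A multiplication by the symmetric matrix $P$ costs one backsolve and $O(n)$ operations.

Let $J$ be the set of copies that have been reset, and let $A_J$ consist of the corresponding rows of $A$. Put $\Lambda=\operatorname{diag}(d_j^{-2}-1)_{j\in J}$ and $C=A_JPA_J^T$. By (11), the objective in (15) equals

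$$\tfrac12w^T(H+A_J^T\Lambda A_J)w-f^Tw$$

up to a constant, where $f$ is computable in $O(n)$ operations. Its minimizer is given by

$$(I+\Lambda C)\xi=\Lambda A_JPf,\qquad w=P(f-A_J^T\xi).$$

The matrix $I+\Lambda C$ is nonsingular for all positive $d_j$. Indeed, suppose that $(I+\Lambda C)\xi=0$. Then $w=-PA_J^T\xi$ satisfies $\xi=\Lambda A_Jw$, so it is stationary for the strictly convex problem with $f=0$. Hence $w=0$ and $\xi=0$.

We store $C$ and $(I+\Lambda C)^{-1}$, and process resets one at a time. A new index enters $J$ with $d_j=1$. This takes one backsolve for the new row and column of $C$, and it borders $I+\Lambda C$ to a block triangular matrix. A change of $d_j$ alters one row of $I+\Lambda C$. In both cases the inverse is updated in $O(|J|^2)$ operations.

At most $T$ resets have to be processed, so $|J|\le T$. Each minor step completes a stage or causes a reset, so there are at most $2T+1$ minor steps. Each takes two backsolves and $O(n+T^2)$ other operations. Finally, $n\le T^2$. □

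## 4 A higher order corrector-predictor algorithm

The corrector performs $\beta/h$ consecutive passes, the first of which starts at $\hat z$. Let $\bar z$ be the resulting point, expressed in the original variables.

The predictor serves only to obtain superlinear convergence. Fix $m\ge2$. As in [8], define $w^1,\dots,w^m\in\Phi$ by

$$\begin{aligned}\bar su^1+\bar xv^1&=-2\bar x\bar s,\\ \bar su^2+\bar xv^2&=\bar x\bar s-u^1v^1,\\ \bar su^j+\bar xv^j&=-\textstyle\sum_{l=1}^{j-1}u^lv^{j-l},\qquad j=3,\dots,m.\end{aligned} \tag{16}$$

This takes one factorization of the Newton matrix and $m$ backsolves with it. The curve $\bar z(\theta)=\bar z+\sum_j\theta^jw^j$ is the Taylor polynomial of degree $m$ of $\theta\mapsto Z((1-\theta)^2\bar x\bar s)$. It satisfies

$$\bar x(\theta)\bar s(\theta)=(1-\theta)^2\bar x\bar s+\sum_{j=m+1}^{2m}\theta^j\varphi^j,\qquad\varphi^j=\sum_{l=j-m}^mu^lv^{j-l}. \tag{17}$$

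We use the explicit step

$$\nu=\frac{32}\eta\Big\|\sum_{j=m+1}^{2m}\frac{|\varphi^j|}{\bar x\bar s}\Big\|_\infty,\qquad z^{\rm new}=\begin{cases}\bar z(1-\sqrt\nu)&\text{if }\nu\le1/2,\\ \bar z&\text{otherwise.}\end{cases} \tag{18}$$

**Algorithm 2** (Corrector-Predictor)

Given $\alpha\in(0,1/4]$, $\chi\in\{0,1\}$, $m\ge2$ and $z^0\in\mathcal D(\alpha)$, set $h\leftarrow1/32$. For $k=0,1,\dots$:

1. Set $\hat z\leftarrow z^k$ and factor the matrix (7).
2. (*corrector step*) Starting at $\hat z$, apply Algorithm 1 consecutively $h^{-1-\chi}$ times. If a pass fails, set $h\leftarrow h/2$ and restart this step from $\hat z$ with the same factorization. Otherwise let $\bar z$ be the final point.
3. (*predictor step*) Set $z^{k+1}\leftarrow z^{\rm new}$, computed from (16)–(18). If $\nu=0$, stop.

### 4.1 Technical results

The following properties of the scalar rule hold for arbitrary inputs.

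**Lemma 3** *The scalar rule is well defined. After any finite sequence of steps with admissible weights and $N$ resets,*

$$\sum\theta c\ge-K,\qquad\sum\theta\sigma\ge-K,\qquad\sum\theta c\sigma\le-\frac{NK^2}{128},$$

*where the sums extend over the steps.*

*Proof* The resets divide the steps into *periods*. Each period starts with $y=a=0$, and $|y|\le K/4$ always holds.

We first show by induction that $0\le\pi\le K/14$. This implies $K-\pi\pm y>0$, so that (14) is well defined. The update (13) preserves the bound, so consider a reset. Let $\Theta$ be the sum of the weights in the period that it ends. Just before the reset,

$$\pi\le\frac K{14}\prod(1-\theta)\le\frac K{14}\cdot\frac1{1+\Theta}.$$

By the Cauchy–Schwarz inequality, $y^2=(\sum\theta\delta)^2\le\Theta a$. Since $y^2+a=K^2/16$, it follows that

$$y^2\le\frac{K^2}{16}\cdot\frac\Theta{1+\Theta}.$$

The new value of $\pi$ is nonnegative and at most

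$$\pi+\frac{y^2}{K-\pi}\le\frac K{14}\cdot\frac1{1+\Theta}+\frac{14K}{208}\cdot\frac\Theta{1+\Theta}\le\frac K{14}.$$

This completes the induction.

By (12),

$$c/d=y^++\pi+\delta,\qquad\sigma d=y^-+\pi-\delta. \tag{19}$$

Consider the positive quantities $U=d(K-\pi+y)$ and $V=(K-\pi-y)/d$. Both equal $K$ initially, and neither is changed by a reset. The update (13) changes $U$ by $\theta d(\pi+\delta)\le\theta c$, and it changes $V$ by $\theta(\pi-\delta)/d\le\theta\sigma$. The first two inequalities follow.

Multiplying the equations (19) gives $c\sigma=\pi(|y|+\pi)-y\delta-\delta^2$. The update (13) changes $\frac12(y^2+a)$ by

$$\Delta=\theta y\delta+\tfrac12(\theta^2+\theta)\delta^2\le\theta(y\delta+\delta^2).$$

Therefore

$$\theta c\sigma\le\theta\pi(|y|+\pi)-\Delta.$$

The changes $\Delta$ add up to $K^2/32$ over a completed period, and to a nonnegative number over the current one. In the first period $\pi=0$. In each of the at most $N$ later periods, $\sum\theta\pi$ is the total decrease of $\pi$, which is at most $K/14$. Hence

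$$\sum\theta c\sigma\le NK^2\Big(\frac1{14}\Big(\frac14+\frac1{14}\Big)-\frac1{32}\Big)\le-\frac{NK^2}{128}.\qquad\square$$

The map $c(\cdot)$ is affine, and the weights of a stage add up to one. The first inequality of Lemma 3 therefore shows that, after stage $t$,

$$\sum_{l=1}^tc(w_l)\ge-Ke. \tag{20}$$

The small multiple of $\hat z$ included in $z_0$ compensates for this violation of the constraints.

**Lemma 4** *Let $0\le t\le T$, and let $w_1,\dots,w_t\in\Phi$ be any vectors satisfying (20). Then $z_t=z_0+\lambda\sum_{l=1}^tw_l$ belongs to $\mathcal F^0$, and*

$$x_ts_t\ge(1-3\eta)p,\qquad x_ts_t\ge(1-\eta/16)\tau e. \tag{21}$$

*In particular, a successful pass returns a point of $\mathcal D((1+\eta/8)\alpha)$.*

*Proof* The point $z_t$ satisfies the linear equations of HLCP. Put $\gamma=1-\omega-h/32\in(0,1)$. The third block of (20) gives $\sum_lu_l\ge-tx-Ke$. Since $\hat x\ge e$ and $\lambda K=\omega$, we get $x_t\ge\gamma x$. The fourth block gives $s_t\ge\gamma s$ in the same way. Thus $z_t\in\mathcal F^0$.

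From the first block and from $s\hat x+x\hat s\ge x+s\ge r$, we obtain

$$sx_t+xs_t\ge2(1-\omega)p-2\eta\big(p-\sqrt{\tau p}\big).$$

Expanding $(x_t-\gamma x)(s_t-\gamma s)\ge0$ now yields

$$\begin{aligned}x_ts_t&\ge\gamma(sx_t+xs_t)-\gamma^2p\\&\ge\big((1-\omega)^2-(h/32)^2\big)p-2\eta\big(p-\sqrt{\tau p}\big)\\&\ge(1-\eta/16-2\eta)p+2\eta\sqrt{\tau p}.\end{aligned}$$

Here we used $2\omega\le\eta/128$ and $(h/32)^2=\eta/32$. Since $p\ge\tau e$, both inequalities in (21) follow.

For a successful pass, $\alpha\mu(z_T)\le(1-\eta/4)\tau$. The last claim then follows from $(1+\eta/8)(1-\eta/4)\le1-\eta/16$. □

We now prove the central estimate.

**Proposition 2** *Let HLCP be $P_*(\kappa)$ and let $h\le1/(32(1+\kappa))$. Suppose that $z\in\mathcal D(\alpha)$ satisfies*

$$q(z)\le G,\qquad xs\ge(1-\beta h/8)\,\hat x\hat s. \tag{22}$$

*Then the pass that starts at $z$ is successful.*

*Proof* We use the notation of Lemma 2. Note that $G/2\le g\le G$.

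*Step 1: the size of $w^\sharp$.* By (22) and (3), $\|p-\hat x\hat s\|_1\le\beta hG/4$. Together with (5), this gives

$$\big\|\sqrt p-\sqrt{\hat x\hat s}\big\|\le\tfrac12\sqrt{\beta hG},\qquad\big\|\sqrt{p^\sharp}-\sqrt{\hat x\hat s}\big\|\le h\sqrt G+\tfrac12\sqrt{\beta hG}\le\sqrt{\beta hG}.$$

For $z'\in\{z,z^\sharp\}$, we deduce from (8), (2) and Lemma 1 that

$$\|z'\|_1\le B(\hat z,z')\le2G+4\kappa\beta hG\le3\beta G.$$

The vector $c^\sharp=c(w^\sharp)$ is nonnegative by (5). Its four blocks are at most $x^\sharp+s^\sharp$, $x^\sharp+s^\sharp$, $2x^\sharp$ and $2s^\sharp$, respectively. Also $\|w^\sharp\|^2\le\|z^\sharp\|^2+\|z\|^2$, because both points are positive, and $q(z_0)\le g+\omega B(\hat z,z)+\omega^2G$. Therefore

$$e^Tc^\sharp\le12\beta G,\qquad\|w^\sharp\|^2\le18\beta^2G^2,\qquad q(z_0)\le g+4\omega\beta G. \tag{23}$$

*Step 2: an upper bound from the scalar rule.* For each stage define the convex quadratic function

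$$F_t(w)=\big(f_t+\lambda(w-w_{t-1})\big)^T(w-w^\sharp).$$

Let $w$ solve (15), and let $\sigma\in\mathbb R^{4n}$ collect the corresponding values (12). The optimality condition states that $f_t+\lambda(w-w_{t-1})-A^T\sigma$ is orthogonal to $\Phi$. Since $w-w^\sharp\in\Phi$,

$$F_t(w)=\sigma^T\big(c(w)-c^\sharp\big). \tag{24}$$

Consider the moment just after any minor step. Let $t$ be the current stage and $N$ the total number of resets so far. If stage $t$ is not complete, we complete it, for the purpose of the analysis, by giving the unused weight to $w^\sharp$. We then define $w_t$ and $z_t$ accordingly.

Since $c^\sharp\ge0$, inequality (20) holds in either case, so Lemma 4 applies to $z_t$. Since $F_t(w^\sharp)=0$, Jensen's inequality, (24), Lemma 3 and (23) give

$$\sum_{l=1}^tF_l(w_l)\le\sum_{\text{minor steps}}\theta\,\sigma^T\big(c(w)-c^\sharp\big)\le12\beta GK-\frac{NK^2}{128}. \tag{25}$$

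*Step 3: a lower bound from the inertial iteration.* We have

$$q(z_l)-q(z_{l-1})=\lambda B(z_{l-1},w_l)+\lambda^2q(w_l).$$

The definition of $f_l$ and (2) therefore give

$$f_l^Tw_l=\frac{q(z_l)-q(z_{l-1})}\lambda-\frac\lambda2\Big(q(w_l)-q(w_{l-1})+q(w_l-w_{l-1})\Big).$$

Furthermore,

$$\lambda(w_l-w_{l-1})^T(w_l-w^\sharp)=\frac\lambda2\Big(\|w_l-w^\sharp\|^2-\|w_{l-1}-w^\sharp\|^2+\|w_l-w_{l-1}\|^2\Big).$$

We add these identities and sum over $l$. By (2),

$$q(w_l-w_{l-1})\le\|w_l-w_{l-1}\|^2,\qquad q(w_t)\le\tfrac12\|w_t\|^2\le\|w_t-w^\sharp\|^2+\|w^\sharp\|^2.$$

Since $w_0=0$, the result is

$$\sum_{l=1}^tF_l(w_l)\ge\frac{q(z_t)-q(z_0)}\lambda-\lambda\|w^\sharp\|^2-\sum_{l=1}^tf_l^Tw^\sharp . \tag{26}$$

The last sum can be written as

$$\sum_{l=1}^tf_l^Tw^\sharp=\sum_{l=0}^{t-1}B(z_l,w^\sharp)+\tfrac12B(z_{t-1},w^\sharp)-\tfrac12B(z_0,w^\sharp). \tag{27}$$

This is a combination of $B(z_0,w^\sharp),\dots,B(z_{t-1},w^\sharp)$ with nonnegative coefficients that add up to $t$.

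*Step 4: induction over the stages.* We claim that

$$q(z_l)\le(1+\eta/4)g \tag{28}$$

for all points $z_l$ of the pass. For $l=0$ this follows from (23), because $4\omega\beta G=\eta G/64$.

Suppose that (28) holds for $l<t$. By Lemma 4 and (3), each of these points is strictly feasible and satisfies

$$\|x_ls_l-p\|_1\le(\tfrac14+6)\eta g\le h^2g.$$

By (6), the sum (27) is at most $-thg/2$. We combine (25) with (26), multiply by $\lambda$, and use (23). This gives

$$q(z_t)+\frac{\lambda K^2N}{128}\le g+16\omega\beta G+18\lambda^2\beta^2G^2-\frac t{2T}\,\eta g.$$

By (9), $16\omega\beta G=\eta G/16$. Since $\lambda^2=\eta/(32T^2)$ and $T^2\ge9\beta^2G$, we also have $18\lambda^2\beta^2G^2\le\eta G/16$. As $G\le2g$, we conclude that

$$q(z_t)+\frac{\lambda K^2N}{128}\le\Big(1+\frac\eta4-\frac{t\eta}{2T}\Big)g. \tag{29}$$

This proves (28) for $l=t$. Hence (29) holds after every minor step.

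*Step 5: the pass does not fail.* By (21), $q(z_t)\ge(1-3\eta)g$. Thus (29) implies $\lambda K^2N/128\le4\eta G$. From (9) we find $\lambda K^2=\eta hT/(2^{16}\beta^2)$, so

$$N\le\frac{2^{25}\beta^2G}{hT}\le\frac T2.$$

The limit on the number of resets is never exceeded, and all $T$ stages are completed. For $t=T$, inequality (29) gives $q(z_T)\le(1-\eta/4)g$. □

### 4.2 Global convergence and complexity

For $\varepsilon>0$ put $L=\max\{1,\log(q(z^0)/\varepsilon)\}$. We regard the order $m$ as fixed.

**Theorem 2** *Let HLCP be $P_*(\kappa)$, let $0<\alpha\le1/4$, and let $z^0\in\mathcal D(\alpha)$. Then Algorithm 2 is well defined. Its iterates belong to $\mathcal D(\alpha)$, except that it may stop at an exact solution. It produces a feasible point with $x^Ts\le\varepsilon$ in at most*

$$\Big\lceil128\,\big(64(1+\kappa)\big)^{1-\chi}L\Big\rceil$$

*iterations, each with two factorizations. In particular, for $\chi=1$ it needs at most $\lceil128L\rceil$ iterations. The total number of backsolves is*

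$$O\Big((1+\kappa)^{5/2+\chi}\sqrt{n/\alpha}\;L\Big).$$

*Apart from forming and factoring the matrices and performing the backsolves, it uses $O((1+\kappa)^{1+2\chi}n/\alpha)$ operations per backsolve.*

*Proof* Consider one attempt at the corrector step, and suppose that its first $j\le\beta/h$ passes were successful. By Lemma 4, the current point $z$ lies in $\mathcal D(\alpha)$ and satisfies

$$q(z)\le G,\qquad xs\ge(1-3\eta j)\hat x\hat s\ge(1-3\beta h/32)\hat x\hat s.$$

Thus (22) holds at the start of every pass. By Proposition 2, a pass can fail only if $h>1/(32(1+\kappa))$. It follows that

$$h\ge\frac1{64(1+\kappa)} \tag{30}$$

throughout the algorithm, and that every corrector step terminates. Its result satisfies $\bar z\in\mathcal D((1+\eta/8)\alpha)$ and

$$q(\bar z)\le(1-\eta/4)^{\beta/h}q(z^k)\le\exp\big(-h^{1-\chi}/128\big)\,q(z^k). \tag{31}$$

Now consider the predictor. If $\nu>1/2$, then $z^{k+1}=\bar z$. If $\nu\le1/2$, then (17) and (18) give

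$$\big|\bar x(\theta)\bar s(\theta)-(1-\theta)^2\bar x\bar s\big|\le\frac\eta{32}(1-\theta)^2\bar x\bar s,\qquad0\le\theta\le1-\sqrt\nu .$$

By continuity, $\bar z(\theta)>0$ for all such $\theta<1$. If $\nu=0$, then $z^{k+1}$ is a solution. If $0<\nu\le1/2$, then $z^{k+1}\in\mathcal D(\alpha)$, because $(1+\eta/8)(1-\eta/32)\ge1+\eta/32$. In both of these cases,

$$q(z^{k+1})\le2\nu\,q(\bar z)\le q(\bar z). \tag{32}$$

The bound on the number of iterations follows from (30)–(32).

By Proposition 1, an attempt at the corrector step takes

$$O(T\beta/h)=O\big(h^{-3/2-2\chi}\sqrt{n/\alpha}\big)$$

backsolves. There is one successful attempt in each iteration. The failed attempts use distinct values of $h$, so their cost bounds form a geometric series. By (30), their total is $O((1+\kappa)^{3/2+2\chi}\sqrt{n/\alpha})$, which is also the bound for one successful attempt. Multiplying by the number of iterations gives the stated number of backsolves.

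The last assertion follows from Proposition 1, since $T^2=O((1+\kappa)^{1+2\chi}n/\alpha)$. □

### 4.3 Superlinear convergence

**Theorem 3** *Under the assumptions of Theorem 2, either Algorithm 2 stops at a solution, or*

$$\mu(z^{k+1})=O\big(\mu(z^k)^{(m+1)/2}\big)\qquad\text{as }k\to\infty.$$

*The constant may depend on the problem and on $\alpha$. No strictly complementary solution is required.*

*Proof* Suppose that the algorithm does not stop. By Theorem 2, $\bar\mu=\mu(\bar z)$ tends to zero. The vectors $\bar p=\bar x\bar s/\bar\mu$ lie in the compact set $[\alpha,n]^n$.

The vector $w^j$ is the $j$th Taylor coefficient in $\theta$ of $Z(\rho^2\bar p)$, where $\rho=(1-\theta)\sqrt{\bar\mu}$. Part 3 of Theorem 1 therefore gives $\|w^j\|=O(\bar\mu^{j/2})$. Hence $\|\varphi^j\|=O(\bar\mu^{(m+1)/2})$ for $j>m$.

Since $\bar x\bar s\ge\alpha\bar\mu e$, and $\eta$ is bounded away from zero by (30), we get $\nu=O(\bar\mu^{(m-1)/2})$. Thus $\nu\le1/2$ for large $k$. The claim follows from (32) and $\bar\mu\le\mu(z^k)$. □

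## 5 Computational cost

Let $C_F$ be the cost of forming and factoring the two matrices of an iteration, and let $C_B\ge n$ be the cost of a backsolve. For fixed $\kappa$ and $\alpha$, Theorem 2 bounds the total work by

$$O\big((C_F+\sqrt n\,C_B)L\big).$$

The corresponding bound for the methods of [8] is $O(\sqrt n\,(C_F+C_B)L)$. The factors are used only to solve linear systems and are never modified, so any exact direct solver may be employed.

As an example, let $R=-I$, and let $Q$ have the sparsity pattern of a bounded stencil on a square or cubic grid with $n$ nodes. Then $\hat M$ also has a bounded stencil, and nested dissection [6] applies. With classical arithmetic and fixed $\kappa$ and $\alpha$, the bounds are as follows.

| Grid | $C_F$ | $C_B$ | Methods of [8] | Algorithm 2 |
|---|---|---|---|---|
| Two dimensions | $O(n^{3/2})$ | $O(n\log n)$ | $O(n^2L)$ | $O(n^{3/2}L\log n)$ |
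| Three dimensions | $O(n^2)$ | $O(n^{4/3})$ | $O(n^{5/2}L)$ | $O(n^2L)$ |

These results are theoretical. The constants in (9) were chosen to keep the proofs short, and we have not tested the method numerically. The number of backsolves is polynomial in $\kappa$, which can be exponential in the size of the input, so Theorem 2 does not give a polynomial-time algorithm for all sufficient LCPs. We do not know whether $O(L)$ factorizations can be combined with only $O((1+\kappa)\sqrt nL)$ backsolves.
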